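# Phase Sketches for Volume Estimation: Sharp Sub-Gaussian Error from O(log d / log log d)-wise Independent Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Da Dalt, Scherrer and Perrig proved a sub-Gaussian error bound for volume queries on a table of $d\times w$ shared counters. It holds in a central-limit regime without dominant keys. The finite-sample counterpart, due to Minton and Price, has an unspecified constant and assumes fully random hashing or a pseudorandom generator.

We give a new query procedure for the same data structure. Let $\Delta_k$ be the Euclidean norm of the other keys' volumes after deleting $k$ outliers and subtracting the best common offset. For small $\varepsilon$ and every stream with at least $dw$ keys, the error is at most $(1+O(\varepsilon))\Delta_k\sqrt{2t/(d(w-1))}$ with probability $1-2e^{-t}$, provided that $k+1\le\varepsilon^2w$ and $t\le\varepsilon^3d$. The hash functions need only be $(1+o(1))\log d/\log\log d$-wise independent.

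Two lower bounds, for sufficiently large instances, complement this result. No linear sketch of the same dimension has a smaller leading constant. Moreover, when $k/w$ is fixed, no estimator on this table attains the rate for all $q$-wise independent hash families unless $q\ge(1/2-o(1))\log d/\log\log d$.

## 1 INTRODUCTION

A volume query asks for the total weight of the stream items that carry a given key. Sketches answer such queries from $d$ arrays of $w$ counters, with each array indexed by a hash of the key [2, 3]. The error comes from the other keys that share these counters.

The main theorem of Da Dalt, Scherrer and Perrig [1, Theorem 1] concerns their Count-Bayesian Sketch (CB-Sketch). For a key $f$ of volume $a_f$ it states that

$$\mathbb P\big[|\hat a_f^{CB}-a_f|\ge z\big]\le 2\exp\Big(-\frac{z^2\,d(w-1)}{2\sum_{g\ne f}a_g^2}\Big).\tag{1}$$

This is a limit statement. The number of keys per counter tends to infinity, each key is negligible within its counter, and the proof treats collisions as fully independent. In addition, a single very large key makes the bound useless.

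Minton and Price [4] avoid the limit and discount the largest keys by analyzing the median in the Count Sketch. They name full randomness as the limitation of their analysis. Known derandomizations rely on pseudorandom generators [5, 6].

We replace the mean and the median by a *phase*. Every counter is mapped to the unit circle, and the estimate is read off the angle between the counters of $f$ and the remaining counters. We call this the *Count-Phase Sketch* (CP-Sketch).

**Table 1: Error at confidence $1-2e^{-t}$.** Here $\ell_0$ is the number of keys, and $\mathrm{Err}_k\ge\Delta_k$ is the norm of the volume vector without its $k$ largest entries.

| Algorithm | Error | Hashing | Conditions |
|---|---|---|---|
| CB-Sketch [1] | $\sqrt{\tfrac{2t}{d(w-1)}}\,\big(\sum_{g\ne f}a_g^2\big)^{1/2}$ | fully random | limit, no dominant key |
| Count Sketch [4–6] | $O\big(\sqrt{\tfrac{t}{dw}}\big)\,\mathrm{Err}_w$ | fully random or pseudorandom | $t=O(d)$ |
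| Bias-aware sketch [7] | $O\big(\tfrac1{\sqrt w}\big)\,\Delta_k$ | pairwise | $w=\Theta(k)$; $d,t=\Theta(\log\ell_0)$ |
| **CP-Sketch** | $(1+O(\varepsilon))\sqrt{\tfrac{2t}{d(w-1)}}\,\Delta_k$ | $(1+o(1))\tfrac{\log d}{\log\log d}$-wise | $k+1\le\varepsilon^2w$; $t\le\varepsilon^3d$; $\ell_0\ge dw$ |

The contributions are as follows.

- **A finite-sample bound under low independence.** Under the conditions in Table 1, the exponent in (1) is attained up to a factor $1-O(\varepsilon)$ on arbitrary streams, with the smaller norm $\Delta_k$ (Theorem 1).
- **The independence threshold.** For fixed $k/w$ and sufficiently wide tables, some $q$-wise independent family defeats every estimator unless $q$ is asymptotically at least half of what we use (Theorem 2).
- **The leading constant.** For large key sets and large $t$, no linear sketch of the same dimension improves the constant $\sqrt2$ (Theorem 3).

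The results are theoretical, and we report no experiments. The constants in Theorem 1 are not optimized, and the theorem has content only when $d$ is at least of order $\varepsilon^{-3}$. Proposition 1 gives explicit constants for every $d$ when the tuning parameters are fixed in advance.

## 2 BACKGROUND

### 2.1 Problem Definition

We use the turnstile model of [1]. The key set $\mathcal I$ is known and has size $\ell_0$. Key $g$ has total volume $a_g\in\mathbb R$, and the vector $a$ does not depend on the hash functions. For a queried key $f$, put

$$\Delta_k^2=\min_{\beta\in\mathbb R}\ \min_{S\subseteq\mathcal I\setminus\{f\},\ |S|\le k}\ \sum_{g\notin S\cup\{f\}}(a_g-\beta)^2,\qquad \sigma_k=\frac{\Delta_k}{\sqrt{w-1}}.$$

The hash functions $H_1,\dots,H_d:\mathcal I\to\{1,\dots,w\}$ are mutually independent. Each is *$q$-wise independent*: any $q$ distinct keys receive independent uniform values. We write $\iota=\sqrt{-1}$.

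We use the standard Chernoff–Hoeffding bounds and the following form of Bernstein's inequality [16, Ch. 2]. If independent centered variables are each at most $b$ and have total variance at most $\mathsf V$, then their sum is at least $\sqrt{2\mathsf Vt}+bt/3$ with probability at most $e^{-t}$.

### 2.2 Previous Approaches

The closest upper bounds are those in Table 1. The centered tail norm, and the device of subtracting an offset times the counter cardinality, are due to Chen and Zhang [7]. Deng and Rafiei [8] and Ting [9] estimate the collision noise from the counters that do not contain $f$, as we do.

Kane, Nelson and Woodruff [10] showed, for norm estimation, that replacing a median by a characteristic function reduces the required independence to order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We carry that idea over to volume queries. Our Lemma 1 is an explicit version, for our setting, of estimates in [10] and in Gopalan, Kane and Meka [11, Lemma 4.1].

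Characteristic functions have also been used for robust location estimation [12, 13]. The constant $\sqrt2$ for mean estimation is due to Catoni [14] and to Lee and Valiant [15]. Applied to the row estimates of the CB-Sketch, their estimators give the constant of (1) at one prescribed confidence level, but with the full norm instead of a tail norm.

## 3 DATA STRUCTURE AND ALGORITHMS

### 3.1 Data Structure

We keep the volume table and the cardinality table of [1]:

$$V[i,j]=\sum_{g:\,H_i(g)=j}a_g,\qquad C[i,j]=|\{g:H_i(g)=j\}|.$$

An update adds the item's volume to one counter in each row of $V$. The table $C$ depends only on $\mathcal I$ and the hash functions.

### 3.2 Algorithms

Fix $\varepsilon>0$. Split the rows into two sets $R_1,R_2$ of size $d_0=\lceil\varepsilon d\rceil$ and a set $R_3$ of size $m=d-2d_0$.

**3.2.1 Calibration.** This step is run once for a given table and does not depend on the queried key.

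1. Let $\beta$ be the median of $V[i,1]/C[i,1]$ over $i\in R_1$, with $0/0=0$. Put $U=V-\beta C$.
2. Let $\theta$ be the least $x>0$ with $F(x)\ge\varepsilon$, where
$$F(x)=\frac1{d_0}\sum_{i\in R_2}\min\big\{x^2(U[i,1]-U[i,2])^2,\,4\big\}.$$
If there is no such $x$, put $\theta=\infty$.
3. If $\theta<\infty$, store $S_i=\sum_je^{\iota\theta U[i,j]}$ for each $i\in R_3$.

**3.2.2 Query.** Write $j_i=H_i(f)$ and read column indices modulo $w$. First compute the coarse estimate

$$u=\operatorname{median}_{i\in R_3}\big(U[i,j_i]-U[i,j_i+1]\big).$$

If $\theta=\infty$, return $\hat a_f=\beta+u$. Otherwise return

$$\hat a_f=\beta+u+\frac1\theta\operatorname{Arg}\Big(e^{-\iota\theta u}\sum_{i\in R_3}W_i\Big),\qquad W_i=\frac1{w-1}\sum_{l\ne j_i}e^{\iota\theta(U[i,j_i]-U[i,l])}.\tag{2}$$

Here $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$. Each $W_i$ equals $(e^{\iota\theta U[i,j_i]}\overline{S_i}-1)/(w-1)$, so it is computed in constant time.

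## 4 PHASE SKETCHING

Under full randomness, the difference of two counters is symmetric, so its characteristic function is real. Collisions therefore shrink $\mathbb EW_i$ without rotating it, however large the colliding keys are. This section shows that the same is nearly true under low independence.

### 4.1 The Difference of Two Counters

Let $r\ge2$ be an integer. Let $(s_g)$ be finitely many $(r+1)$-wise independent variables, each equal to $1$ with probability $1/w$, to $-1$ with probability $1/w$, and to $0$ otherwise. For real numbers $\alpha_g$, put

$$D=\sum_gs_g\alpha_g,\qquad \psi=\prod_g\Big(1-\frac2w(1-\cos\alpha_g)\Big),\qquad \eta(\rho)=2\Big(\frac{18\rho}r\Big)^{r/2}.$$

If the $s_g$ are fully independent, then $\mathbb Ee^{\iota D}=\psi$.

**Lemma 1.** *Suppose that $\frac1w\sum_g\min\{\alpha_g^2,4\}\le\rho$, where $0<\rho\le1$. Then $1-\rho\le\psi\le1$ and $|\mathbb Ee^{\iota D}-\psi|\le\eta(\rho)$.*

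*Proof.* The first claim follows from $2(1-\cos y)\le\min\{y^2,4\}$.

Put $\delta=\sqrt{6\rho/r}<2$. Call $g$ *large* if $|\alpha_g|>\delta$, and *small* otherwise. Let $Z_g=e^{\iota s_g\alpha_g}-1$ for large $g$, and let $L=\sum_{g\text{ small}}s_g\alpha_g$. Write $e_j$ for the $j$-th elementary symmetric polynomial, taken over the large indices.

Expand $\prod_g(1+Z_g)$ and group the terms of degree at least $r$ by their first $r$ indices. This gives

$$\prod_g(1+Z_g)-\sum_{j<r}e_j(Z)=\sum_{|T|=r}\ \prod_{g\in T}Z_g\prod_{h>\max T}(1+Z_h).$$

Since $|1+Z_h|=1$, the right side has modulus at most $e_r(|Z|)$.

Next, let $c_p(y)$ be the sum of $y^l/l!$ over even $l\le p+1$. Then

$$|y|^p/p!\le c_p(y)\le\cosh y.$$

For odd $p$, the first inequality is the AM–GM inequality for the terms $l=p\pm1$. Define

$$P=\sum_{j<r}e_j(Z)\sum_{p<r-j}\frac{(\iota L)^p}{p!},\qquad Q=\sum_{j=0}^re_j(|Z|)\,\delta^{r-j}c_{r-j}(L/\delta).$$

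The bound above and Taylor's theorem for $e^{\iota L}$ give $|e^{\iota D}-P|\le Q$ pointwise.

Both $P$ and $Q$ are sums of functions of at most $r+1$ of the $s_g$. Their expectations are therefore the same as under full independence. Applying the pointwise bound under both distributions yields $|\mathbb Ee^{\iota D}-\psi|\le2\,\mathbb EQ$.

We evaluate $\mathbb EQ$ under full independence. For large $g$ we have $|Z_g|\le|s_g|\min\{\alpha_g^2,4\}/\delta$. Hence

$$\mathbb Ee_j(|Z|)\le(2\rho/\delta)^j/j!.$$

Since $\cosh y-1\le0.6y^2$ for $|y|\le1$, we also have

$$\mathbb E\cosh(L/\delta)=\prod_{g\text{ small}}\Big(1+\frac2w\big(\cosh(\alpha_g/\delta)-1\big)\Big)\le e^{1.2\rho/\delta^2}.$$

Thus $\mathbb EQ\le\delta^re^{3.2\rho/\delta^2}=(6e^{16/15}\rho/r)^{r/2}\le(18\rho/r)^{r/2}$. □

**Lemma 2.** *Let $\rho=\frac1w\sum_g\min\{\alpha_g^2,4\}$. Then $\mathbb E\min\{D^2,4\}\le2\rho$. If $0<\rho\le1$, then also $\mathbb E\min\{D^2,4\}\ge\rho/4-2\eta(\rho)$.*

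*Proof.* The upper bound follows by taking expectations in

$$\min\{D^2,4\}\le4\sum_{|\alpha_g|>2}|s_g|+\Big(\sum_{|\alpha_g|\le2}s_g\alpha_g\Big)^2.$$

For the lower bound, let $x\in[0,1]$ and put $y_x=\frac2w\sum_g(1-\cos x\alpha_g)$, so that $y_x\le1$. Lemma 1, applied to the numbers $x\alpha_g$, gives

$$\mathbb E\min\{D^2,4\}\ge2\,\mathbb E(1-\cos xD)\ge2(1-e^{-y_x})-2\eta(\rho)\ge y_x-2\eta(\rho).$$

Now integrate over $x\in[0,1]$ and use $2(1-\frac{\sin\alpha}\alpha)\ge\frac14\min\{\alpha^2,4\}$. For $|\alpha|\le2$, this inequality follows from $\frac{\sin\alpha}\alpha\le1-\frac{\alpha^2}6+\frac{\alpha^4}{120}$. For $|\alpha|>2$, it follows from $\frac{\sin\alpha}\alpha\le\frac12$. □

### 4.2 The Query with Fixed Parameters

From now on $r=q-2$.

**Proposition 1.** *Let $q\ge4$ and $w\ge2$. Fix $\beta\in\mathbb R$ and $\theta\in(0,\infty)$, and run the query (2) on $m$ rows. Put $b_g=a_g-\beta$ and suppose that*

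$$\frac1w\sum_{g\ne f}\min\{\theta^2b_g^2,4\}\le\rho,\qquad0<\rho\le\frac18.$$

*For $t>0$, define*

$$v=\frac{w\rho}{w-1}+3\eta(\rho),\qquad y=\eta(\rho)+\sqrt{\frac{2vt}m}+\frac{2t}{3m}.$$

*If $y<1-\rho$, then with probability at least $1-2e^{-t}-(8\rho)^{m/2}$,*

$$|\hat a_f-a_f|\le\frac1\theta\arcsin\frac y{1-\rho}.$$

*Proof.* Write $\eta=\eta(\rho)$ and condition on all the $j_i$. The rows remain independent, and within a row the other keys are hashed $(r+1)$-wise independently.

Fix a row, let $j=j_i$, and let $X_l$ be the sum of $b_g$ over the keys $g\ne f$ in counter $l$. For $l\ne l'$, the variable $\theta(X_l-X_{l'})$ has the form $D$ of §4.1, with $\alpha_g=\theta b_g$.

*The coarse estimate.* By Lemma 2, $\mathbb P[\theta|X_j-X_{j+1}|>1]\le2\rho$. This event occurs in at least half of the rows with probability at most $2^m(2\rho)^{m/2}=(8\rho)^{m/2}$. Otherwise

$$\theta|u-b_f|\le1.\tag{3}$$

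*Moments of one row.* Put $W_i'=e^{-\iota\theta b_f}W_i$. Then $W_i'=Y\overline\Phi$, where $Y=e^{\iota\theta X_j}$ and $\Phi=\frac1{w-1}\sum_{l\ne j}e^{\iota\theta X_l}$. Lemma 1 gives

$$|\mathbb EW_i'-\psi|\le\eta,\qquad\mathbb E|\Phi|^2\le\frac1{w-1}+\frac{w-2}{w-1}\psi+\eta.$$

Consequently,

$$\mathbb E|W_i'-1|^2=\mathbb E|\Phi|^2-2\operatorname{Re}\mathbb EW_i'+1\le\frac w{w-1}(1-\psi)+3\eta\le v.$$

*The phase.* Let $\varphi=\arcsin(y/(1-\rho))\in(0,\pi/2)$ and $\xi_i=\operatorname{Im}(e^{-\iota\varphi}W_i')$. Then

$$|\xi_i|\le1,\qquad\operatorname{Var}\xi_i\le v,\qquad\mathbb E\xi_i\le-\psi\sin\varphi+\eta\le\eta-y.$$

Bernstein's inequality gives $\mathbb P[\sum_i\xi_i\ge0]\le e^{-t}$. The same argument applies to $-\operatorname{Im}(e^{\iota\varphi}W_i')$.

Outside these two events, $\sum_iW_i'$ is nonzero and its argument $\omega$ lies in $(-\varphi,\varphi)$. Since $\varphi+1<\pi$, (3) shows that the principal argument in (2) equals $\omega-\theta(u-b_f)$. Hence $\hat a_f-a_f=\omega/\theta$. □

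## 5 THEORETICAL ANALYSIS

### 5.1 CP-Sketch Analysis

**Theorem 1.** *There are absolute constants $\varepsilon_0,K>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $q\ge6$, $r=q-2$ and $\ell_0\ge dw$. For every volume vector $a$, every key $f$, every integer $k\ge0$ with $k+1\le\varepsilon^2w$, and every $0<t\le\varepsilon^3d$, the CP-Sketch satisfies*

$$\mathbb P\left[|\hat a_f-a_f|>\sigma_k\Big((1+K\varepsilon)\sqrt{\frac{2t}d}+\varepsilon\,r^{-r/2}\Big)\right]\le2e^{-t}.\tag{4}$$

*In particular, suppose that $r^r\ge d$, for which $q=(1+o(1))\log d/\log\log d$ suffices. Then for all $0<z\le\varepsilon^{3/2}\sigma_k$,*

$$\mathbb P\big[|\hat a_f-a_f|>z\big]\le2\exp\Big(-\frac{z^2\,d(w-1)}{2\,(1+(K+1)\varepsilon)^2\,\Delta_k^2}\Big).\tag{5}$$

The algorithm is given neither $k$ nor $t$ nor any statistic of the stream.

*Proof.* All implicit constants are absolute, and $\varepsilon_0$ is taken sufficiently small. The claim is trivial for $t<1/2$, so assume $t\ge1/2$. Then $d\ge1/(2\varepsilon^3)$ and $m\ge(1-4\varepsilon)d$. Since $r\ge4$,

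$$\eta_0:=\eta(16\varepsilon)\le2(288\varepsilon)^2\,r^{-r/2}.\tag{6}$$

*Step 1: the offset.* Let $\mathcal T$ be the set of keys that appear in the optimal sum defining $\Delta_k^2$. Let $\beta^*$ be the mean of $a$ on $\mathcal T$, which is the optimal offset. In a row $i\in R_1$, each of the following events has probability at most $1/12$.

- A key outside $\mathcal T$ falls into counter 1. This has probability at most $(k+1)/w$.
- $C[i,1]<\ell_0/(2w)$. By Chebyshev's inequality, this has probability at most $4w/\ell_0\le4/d$.
- The sum of $a_g-\beta^*$ over the keys of $\mathcal T$ in counter 1 exceeds $\Delta_k\sqrt{12/w}$ in modulus. This sum has mean zero and variance at most $\Delta_k^2/w$.

If none of them occurs, then $|V[i,1]/C[i,1]-\beta^*|\le\sqrt{48w}\,\Delta_k/\ell_0$. By Hoeffding's inequality, the median $\beta$ satisfies the same bound except with probability $e^{-d_0/8}$. In that case $b_g=a_g-\beta$ satisfies

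$$\sum_{g\in\mathcal T}b_g^2=\Delta_k^2+|\mathcal T|(\beta-\beta^*)^2\le(1+48/d)\,\Delta_k^2.\tag{7}$$

Condition on rows $R_1$ for which (7) holds.

*Step 2: the frequency.* Define

$$\rho(x)=\frac1w\sum_{g\in\mathcal I}\min\{x^2b_g^2,4\}.$$

Both $\rho$ and $F$ are continuous, nondecreasing and eventually constant, so they extend to $x=\infty$. We claim that, except with probability $2e^{-\varepsilon d_0/24}$,

$$\rho(\theta)\le16\varepsilon,\qquad\text{and}\qquad\rho(\theta)\ge\varepsilon/4\ \text{ if }\theta<\infty.\tag{8}$$

For the second inequality, choose $x_-$ with $\rho(x_-)=\varepsilon/4$, or put $x_-=\infty$ if there is no such point. Lemma 2 gives $\mathbb EF(x_-)\le\varepsilon/2$. Since $F(x_-)$ is an average of independent variables in $[0,4]$, the Chernoff bound gives $F(x_-)<\varepsilon$ except with probability $e^{-\varepsilon d_0/24}$. Then either $\theta=\infty$, or $x_-<\theta<\infty$ and $\rho(\theta)\ge\varepsilon/4$.

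The first inequality is automatic if $\rho(\infty)\le16\varepsilon$. Otherwise choose $x_+$ with $\rho(x_+)=16\varepsilon$. Lemma 2 and (6) give $\mathbb EF(x_+)\ge4\varepsilon-2\eta_0\ge2\varepsilon$. So $F(x_+)\ge\varepsilon$ except with probability $e^{-\varepsilon d_0/16}$, and then $\theta\le x_+$.

This proves the claim. Condition also on rows $R_2$ for which (8) holds. The rows $R_3$ are unaffected by the conditioning.

*Step 3: the query.* Suppose first that $\theta=\infty$. In a given row, a key $g\ne f$ with $b_g\ne0$ falls into counter $j_i$ or $j_i+1$ with probability at most $\rho(\infty)/2\le1/4$. Hence $u=b_f$, and the answer is exact, except with probability $e^{-m/8}$.

Now let $\theta<\infty$. We apply Proposition 1 with $\rho=\rho(\theta)$ and with $t'=(1+\varepsilon)t$ in place of $t$. At most $k+1$ keys lie outside $\mathcal T$, so (7) and (8) give

$$\rho\le(1+48/d)\frac{\theta^2\Delta_k^2}w+4\varepsilon^2,\qquad4\varepsilon^2\le16\varepsilon\rho.$$

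Also $\eta(\rho)\le\eta_0=O(\varepsilon)\rho$. It follows that

$$\varepsilon/4\le v=O(\varepsilon),\qquad v\le(1+O(\varepsilon))\,\theta^2\sigma_k^2,\qquad1/\theta=O(\sigma_k/\sqrt\varepsilon).$$

Since $t'/m\le2\varepsilon^3$ and $v\ge\varepsilon/4$, the term $2t'/(3m)$ is $O(\varepsilon)\sqrt{2vt'/m}$. Therefore

$$y\le\eta_0+(1+O(\varepsilon))\sqrt{2vt/d}=O(\varepsilon^2).$$

In particular $y<1-\rho$ and $\arcsin(y/(1-\rho))\le(1+O(\varepsilon))y$. The proposition and (6) now bound the error by

$$(1+O(\varepsilon))\,\sigma_k\sqrt{2t/d}+O(\varepsilon^{3/2})\,\sigma_k\,r^{-r/2}.$$

This is at most the threshold in (4).

*Step 4: the failure probability.* Since $(8\rho)^{m/2}\le e^{-m/8}$, the total failure probability is at most

$$2e^{-(1+\varepsilon)t}+4e^{-\varepsilon^2d/24}.$$

For $t\ge1/2$ we have $2e^{-t}-2e^{-(1+\varepsilon)t}\ge\frac\varepsilon2e^{-t}$. On the other hand,

$$\frac{\varepsilon^2d}{24}-t\ge\frac{\varepsilon^2d}{48}\ge\frac1{96\varepsilon}\ge\ln\frac8\varepsilon,$$

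so $4e^{-\varepsilon^2d/24}\le\frac\varepsilon2e^{-t}$. This proves (4).

Finally, if $r^r\ge d$ and $t\ge1/2$, then $r^{-r/2}\le\sqrt{2t/d}$. Solving for $t$ gives (5). □

**5.1.1 Comparison to the CB-Sketch.** We always have $\Delta_k^2\le\sum_{g\ne f}a_g^2$, and the ratio is unbounded. For example, the volumes $100+\mathrm{Poi}(100)$ used in [1] have second moment $40100$ and variance $100$. Centering alone then reduces the error scale by a factor of about 20.

The change of estimator is necessary. Let one key $g\ne f$ have volume 1, let all others have volume 0, and let $w\sim d^{3/2}$. With probability $(1+o(1))d^{-1/2}$, the key $g$ meets $f$ in exactly one row, and the CB-Sketch errs by $(1+o(1))/d$. At this error, the right side of (1) is $e^{-(1/2+o(1))\sqrt d}$.

For small $d$ or large $z$, which Theorem 1 does not cover, the limit $\theta\to0$ of (2) recovers (1). Use all $d$ rows and a fixed $\beta$. In this limit the error is

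$$\frac1{d(w-1)}\sum_i\sum_{g\ne f}b_g\big(w\,\mathbb 1\{H_i(g)=H_i(f)\}-1\big).$$

Put $s^2=\sum_{g\ne f}b_g^2/(w-1)$. Under fully random hashing, Bernstein's inequality bounds this error by $s\sqrt{2t/d}+\max_{g\ne f}|b_g|\,t/(3d)$ with probability $1-2e^{-t}$. For $\beta=0$, the estimator is the CB-Sketch with uninformed prior. The hypothesis of [1, Theorem 1] says exactly that $\max_{g\ne f}|b_g|/s\to0$.

**5.1.2 Comparison to the Count Sketch and to bias-aware sketches.** One may set $\beta=0$ and omit Step 1. Then neither the table $C$ nor the condition $\ell_0\ge dw$ is needed, and Theorem 1 holds with $\mathrm{Err}_k$ in place of $\Delta_k$.

For constant $\varepsilon$, this is the Minton–Price guarantee, obtained from $O(\log d/\log\log d)$-wise independence. They allow $k=w$, so we need a constant factor more width for the same $k$. Relative to the bound of [7], Theorem 1 gains a factor of order $\sqrt{d/t}$.

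**5.1.3 Time complexity.** We count real arithmetic and trigonometric functions at unit cost. Calibration takes $O(dw+d\log d)$ time. After that, a query takes $d$ hash evaluations and $O(d)$ further operations.

With polynomial hashing and $w$ a power of two, the seeds occupy $O(dq)$ words and an update takes $O(dq)$ time. The derandomization in [6] takes $O(d\log\ell_0)$ time per update with a seed of $O(\log\ell_0)$ words, and can be made faster by using more space. For $d=O(\log\ell_0)$, our factor $q$ is $O(\log\log\ell_0/\log\log\log\ell_0)$.

### 5.2 Necessity of the Independence

**Theorem 2.** *Let $q,d\ge1$ and $0<\lambda\le1$. For every sufficiently large $w$, there are a key set with $\ell_0\ge dw$, a key $f$, and a $q$-wise independent hash family with the following property. For every estimator, even a randomized one that reads the whole table and the complete hash functions, some volume vector satisfies*

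$$\mathbb P\left[|\hat a_f-a_f|>\Big(\frac\lambda{q+1}\Big)^{q+1}\frac{\sigma_k}{18\sqrt{\ln(100d)}}\right]\ge\frac25,\qquad k=\lfloor\lambda w\rfloor.$$

For fixed $\lambda$, a general guarantee of error $O(\sigma_k/\sqrt d)$ with probability above $3/5$ thus forces

$$q\ge(1/2-o(1))\log d/\log\log d.$$

The construction correlates collisions so that the counter of $f$ appears shifted whenever no heavy key hits it. The imbalance is compensated in the rows where a heavy key masks the counter.

*Proof.* Put

$$p=q+1,\quad\gamma=(\lambda/p)^p,\quad\mu=\lceil24\gamma^{-2}\ln(100d)\rceil,\quad x=\mu^{-1/2},\quad\Lambda=200\mu d.$$

These numbers stay fixed. We take $w$ large, and then a further parameter $N$ large.

*Blocks.* A *block* consists of $\mu w$ light keys of nominal volume $x$, together with $p$ groups of heavy keys. For each label $h\in\{1,\dots,\Lambda\}$, each group contains $\lfloor\lambda w/(p\Lambda)\rfloor$ keys of nominal volume $hx$. A block thus has at most $k$ heavy keys.

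Fix $H(f)$ and consider uniform independent hashing of a block. Let $\pi_0$ be the probability that no key of a given group collides with $f$. Then $\pi_0\to e^{-\lambda/p}$ as $w\to\infty$, so $\pi_0/(1-\pi_0)\le p/\lambda$ for large $w$.

Let $A_l=1$ if no key of group $l$ collides with $f$, and $A_l=-\pi_0/(1-\pi_0)$ otherwise. Then $\mathbb EA_l=0$, and $A=\prod_{l=1}^pA_l$ satisfies $|A|\le1/\gamma$.

Let $M$ be the number of light keys that collide with $f$, and put

$$G_0=(M/\mu-1)\,\mathbb 1\{|M-\mu|\le\gamma\mu/2\},\qquad G=G_0-\mathbb EG_0.$$

Then $|G|\le\gamma$. So $1+AG$ takes values in $[0,2]$ and is a probability density with respect to uniform hashing. A *tilted* block is hashed with this density, and a *plain* block is hashed uniformly.

Any $q$ keys miss some group $l$. The factor $A_l$ has mean zero and is independent of all hash values outside that group. Hence any $q$ keys of a tilted block have independent uniform hash values, given $H(f)$.

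*The hash family and two priors.* The key set consists of $f$, $N$ tilted blocks, $N$ plain blocks and $N$ background keys. In each row, $H(f)$ is uniform. Given $H(f)$, the blocks are hashed independently, and the background keys are hashed independently and uniformly. This family is $q$-wise independent.

We use two distributions on volume vectors.

- Under $\Pi_0$, we set $a_f=0$, and a uniformly random tilted block receives its nominal volumes.
- Under $\Pi_1$, we set $a_f=x$, and a uniformly random plain block receives its nominal volumes.

In both cases all other blocks have volume zero, and the background volumes are independent $\mathcal N(0,w/N)$ variables. Deleting the active heavy keys shows that $\Delta_k^2\le2w+o(1)$ in probability as $N\to\infty$. Thus $\sigma_k\le\sqrt3$ with probability $1-o(1)$.

We will show that the two laws of $(H_1,\dots,H_d,V)$ are within total variation distance $1/10$. Every estimator then errs by at least $x/2$ with probability at least $0.45$ under one of the priors. Averaging gives a vector with $\sigma_k\le\sqrt3$ on which this happens with probability at least $2/5$. Since $x/2\ge\gamma/(10\sqrt{\ln(100d)})$, the theorem follows.

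*Reduction to one row.* Let $N\to\infty$. Given the hash functions, the hash pattern of the active block is drawn from the empirical distribution of $N$ independent patterns in a finite set. In probability, this distribution converges in total variation to the pattern's law given $(H_i(f))_i$.

The background contributes a centered Gaussian table with equal row sums. Its covariance converges to the identity within a row, and to $1/w$ between counters in different rows. This is the covariance of

$$Z[i,j]-\bar Z_i+\bar Z_1,$$

where the $Z[i,j]$ are independent standard normals and $\bar Z_i$ is the mean of row $i$. The limit is nondegenerate on the space of tables with equal row sums, so the convergence also holds in total variation.

The linear map just displayed fixes every table with equal row sums. In the limit, $V$ is therefore a fixed function of $T+Z$, where $T$ is the table produced by $f$ and one freshly hashed block. Given $(H_i(f))_i$, the rows of $T+Z$ are independent of each other and of the remaining hash values. It suffices to bound the distance for one row by $1/(50d)+o(1)$ as $w\to\infty$.

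*The other counters.* Condition on the set of block keys that collide with $f$. Under both priors, the remaining keys are independent and uniform on the other $w-1$ counters.

Consider adding one key of volume $c$ to a uniformly random one of $w-1$ independent standard normal counters. The resulting law has $\chi^2$-divergence $(e^{c^2}-1)/(w-1)$ from the original. Adding further independent keys to both sides does not increase total variation distance.

Here $c\le\Lambda x$, and the expected number of colliding keys is at most $\mu+1$. So, at a total cost of $o(1)$, we may replace the other counters by an independent copy in which the *whole* block is placed among them. This copy has the same law under both priors.

*The counter of $f$.* Remove the Gaussian noise and divide by $x$. What remains is $M+B$ with the tilted law under $\Pi_0$, and $1+M+B$ with the plain law under $\Pi_1$. Here $B$ is the sum of the labels of the colliding heavy keys.

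As $w\to\infty$, the finitely many collision counts converge in total variation to independent Poisson variables under the plain law. The bounded density $1+AG$ converges pointwise. We may therefore compute in this limit, where the plain law of $M$ is $\mathrm{Poi}(\mu)$.

Because $\mathbb EG=0$, the numbers of collisions in the $p$ groups have the same joint law under both priors. Condition on these numbers. The colliding labels are then independent, uniform on $\{1,\dots,\Lambda\}$, and independent of $M$. There are two cases.

- *No heavy key collides.* Then $A=1$ and $B=0$. Relative to $\mathrm{Poi}(\mu)$, the tilted $M$ has density $1+G$, and the plain $1+M$ has density $M/\mu$. By Cauchy–Schwarz and the Chernoff bound, their distance is at most
$$\mathbb E\big[|M/\mu-1|\,\mathbb 1\{|M-\mu|>\gamma\mu/2\}\big]\le\sqrt2\,e^{-\gamma^2\mu/24}\le\frac1{50d}.$$
- *Some heavy key collides.* Then $B$ has an independent summand that is uniform on $\{1,\dots,\Lambda\}$. Shifting $B$ by an integer $h\ge0$ changes its law by at most $h/\Lambda$. The tilted conditional mean of $M$ is at most $2\mu$, so the distance is at most $(3\mu+1)/\Lambda\le1/(50d)$.

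Summing over the $d$ rows gives a total distance of at most $1/50+o(1)<1/10$. □

The required width is exponential in a polynomial of $d$ and $1/\gamma$, and the key set is larger still. The theorem rules out a general guarantee from less independence. It says nothing about narrow tables or about particular hash families.

### 5.3 Optimality of the Constant

Minton and Price [4, Theorem 8.1] prove a lower bound up to constant factors by using Gaussian inputs. The same kind of input also determines the constant. Write $\mathcal G(z)=\mathbb P[|\mathcal N(0,1)|>z]$.

**Theorem 3.** *Fix an integer $\nu\ge1$ and $z>0$. For every random linear sketch $\mathbb R^{\ell_0}\to\mathbb R^\nu$ chosen independently of the input, and every estimator that knows the sketching matrix, there are $f$ and $a$ with*

$$\mathbb P\big[|\hat a_f-a_f|>z\,\Delta_0/\sqrt\nu\big]\ge\mathcal G(z)-o(1)\qquad(\ell_0\to\infty).$$

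*Proof.* Let $\mathsf P$ be the orthogonal projection onto the row space of the sketch. Draw $f$ uniformly and put $a=\zeta+xe_f$. Here $\zeta$ is a standard Gaussian vector, $e_f$ is the unit vector of $f$, and $x$ is uniform on $[-R,R]$.

Given $f$ and the matrix, a sufficient statistic for $x$ has law $\mathcal N(x,1/\mathsf P_{ff})$. If $\mathsf P_{ff}=0$, the sketch carries no information about $x$. As $R\to\infty$, the least possible probability of missing $x$ by more than $y$ tends to $\mathbb E\,\mathcal G(y\sqrt{\mathsf P_{ff}})$.

The function $s\mapsto\mathcal G(y\sqrt s)$ is convex and decreasing, and $\mathbb E\mathsf P_{ff}\le\nu/\ell_0$. By Jensen's inequality, this probability is at least $\mathcal G(y\sqrt{\nu/\ell_0})$.

Fix $\delta>0$ and take $y=(1+2\delta)z\sqrt{\ell_0/\nu}$. With probability $1-o(1)$,

$$\Delta_0\le\|\zeta\|_2\le(1+\delta)\sqrt{\ell_0}\qquad\text{and}\qquad|\zeta_f|\le\delta z\sqrt{\ell_0/\nu}.$$

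On this event, $|\hat a_f-x|>y$ implies $|\hat a_f-a_f|>z\Delta_0/\sqrt\nu$. Average over $(f,a)$, and let $\delta\to0$ slowly. □

The rows of $V$ have equal sums, so $V$ is a linear sketch of dimension $\nu=d(w-1)+1$. The table $C$ does not depend on $a$. Moreover, $\Delta_k\le\Delta_0$ and $\mathcal G(z)=e^{-(1+o(1))z^2/2}$ as $z\to\infty$. Hence, for large $t$ and $d$, no linear sketch of this dimension can replace the factor $1+K\varepsilon$ in (4) by a constant below 1.

## 6 CONCLUSION

Reading a volume from a phase turns the limit bound of the CB-Sketch into a finite-sample bound for arbitrary streams, within the stated ranges of $k$, $t$ and $\ell_0$. The bound uses the centered tail norm and has the optimal leading constant. For a fixed fraction $k/w\le\varepsilon^2$ of outliers, the independence needed for a general guarantee of this kind is $\Theta(\log d/\log\log d)$.

Three questions remain open. The first is the factor of two between the upper and lower bounds on independence. The second is whether narrow tables need less independence. The third is whether the calibration can be made effective for the small depths used in practice.

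## REFERENCES

[1] F. Da Dalt, S. Scherrer, A. Perrig. Bayesian Sketches for Volume Estimation in Data Streams. *PVLDB* 16(4), 657–669.

[2] G. Cormode, S. Muthukrishnan. An Improved Data Stream Summary: The Count-Min Sketch and Its Applications. *J. Algorithms* 55(1), 2005.

[3] M. Charikar, K. Chen, M. Farach-Colton. Finding Frequent Items in Data Streams. *ICALP* 2002.

[4] G. T. Minton, E. Price. Improved Concentration Bounds for Count-Sketch. *SODA* 2014. arXiv:1207.5200.

[5] R. Jayaram, D. P. Woodruff. Perfect $L_p$ Sampling in a Data Stream. *FOCS* 2018.

[6] P. Kacham, R. Pagh, M. Thorup, D. P. Woodruff. Pseudorandom Hashing for Space-bounded Computation with Applications in Streaming. *FOCS* 2023. arXiv:2304.06853.

[7] J. Chen, Q. Zhang. Bias-Aware Sketches. *PVLDB* 10(9), 2017. arXiv:1610.07718.

[8] F. Deng, D. Rafiei. New Estimation Algorithms for Streaming Data: Count-Min Can Do More. Manuscript, 2007.

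[9] D. Ting. Count-Min: Optimal Estimation and Tight Error Bounds using Empirical Error Distributions. *KDD* 2018. arXiv:1811.04150.

[10] D. M. Kane, J. Nelson, D. P. Woodruff. On the Exact Space Complexity of Sketching and Streaming Small Norms. *SODA* 2010.

[11] P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the Discrete Fourier Transform. *FOCS* 2015. arXiv:1506.04350.

[12] S. Bahmani. Nearly Optimal Robust Mean Estimation via Empirical Characteristic Function. arXiv:2004.02287.

[13] S. Kotekal, C. Gao. Optimal Estimation of the Null Distribution in Large-Scale Inference. arXiv:2401.06350.

[14] O. Catoni. Challenging the Empirical Mean and Empirical Variance: A Deviation Study. *Ann. Inst. H. Poincaré Probab. Statist.* 48(4), 2012.

[15] J. C. H. Lee, P. Valiant. Optimal Sub-Gaussian Mean Estimation in $\mathbb R$. *FOCS* 2021. arXiv:2011.08384.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
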